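# The No-U-Turn Sampler on Log-Concave Targets: A Spectral Gap Independent of the Condition Number

Claude

*Autonomous unpublished manuscript*

## Abstract

The No-U-Turn Sampler (NUTS) chooses the length of each Hamiltonian trajectory by simulating until the trajectory turns back. Its original analysis shows that it preserves the target distribution. Existing convergence rates either treat particular Gaussians or assume that the stopping rule behaves predictably, and in the latter case they deteriorate with the condition number. We prove that for every log-concave target on $\mathbb R^D$ with bounded Hessian, NUTS has an absolute spectral gap of at least $e^{-CD}$, where $C$ is a universal constant. The step size must be small enough to control the energy error, and the depth limit must allow a trajectory to cross the target. Nothing is assumed about when U-turns occur. The result covers both original slice samplers and their multinomial successors. We also show that the exponential dependence on $D$ is unavoidable, however small the step size. In fixed dimension, a suitable step size and depth limit give a gradient cost of $\kappa^{1/2+o(1)}$ for sufficiently smooth targets with condition number $\kappa$, including Bayesian logistic regression.

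## 1 Introduction

Many posterior distributions are much wider in some directions than in others. A sampler that moves by a random walk needs about $\kappa$ steps to cross such a distribution, where the condition number $\kappa$ is the squared ratio of the largest scale to the smallest. Hamiltonian Monte Carlo (HMC) can avoid this cost. If its trajectories have random lengths matched to the largest scale, the number of trajectories needed does not depend on $\kappa$, apart from the effect of initialization (Lu and Wang, 2022; Mitra et al., 2026; Bou-Rabee, 2026).

Hoffman and Gelman (2011) introduced NUTS so that users would not have to choose these lengths. They proved that it leaves the target invariant, and gave experimental evidence that it competes with well tuned HMC. Durmus et al. (2023) and Gruffaz et al. (2026) later gave conditions for ergodicity and geometric ergodicity. Mixing times are known for the standard Gaussian (Bou-Rabee and Oberdörster, 2024; Gruffaz et al., 2026).

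Oberdörster (2025) asked whether NUTS achieves the speed-up of tuned HMC. Among high-dimensional two-scale Gaussians he found some for which it does, and others for which certain step sizes make it stop too early. For strongly log-concave targets with Lipschitz Hessian, Balasubramanian (2026) proved warm-start bounds of order $1+a^2\kappa^2$ or $1+a^4\kappa^3$ iterations, depending on the variant. Here $a$ is the selected trajectory length relative to the largest scale. These bounds assume a sign and concentration condition on the U-turn statistic, and they are at least of order $\kappa$.

Our main contribution is a spectral gap for NUTS that depends on the dimension alone (Theorem 1). A Gaussian example shows that its form is correct (Theorem 2): the worst gap over smooth log-concave targets is $e^{-\Theta(D)}$. Measured in iterations, Oberdörster's question therefore has a positive answer for all these targets in every fixed dimension, with a constant that must grow exponentially in $D$.

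The earlier quantitative analyses describe a typical trajectory. We use rare ones, whose momentum is large and points in a suitable direction. These trajectories are nearly straight, so NUTS does not stop on them, and they turn out to be enough to mix the chain.

## 2 The No-U-Turn Sampler

The target is $\pi(d\theta)=Z^{-1}e^{-U(\theta)}d\theta$, where $U\in C^2(\mathbb R^D)$ and $\min U=U(\theta^*)=0$. A state $z=(\theta,r)$ has energy $H(z)=U(\theta)+|r|^2/2$, and we write $\mu(dz)=Z_\mu^{-1}e^{-H(z)}dz$.

The leapfrog map $\Phi$ with step size $\epsilon$ generates a trajectory $z_i=\Phi^iz_0$, $i\in\mathbb Z$. With $g_i=\nabla U(\theta_i)$, its updates are
$$p_i=r_i-\tfrac\epsilon2g_i,\qquad \theta_{i+1}=\theta_i+\epsilon p_i,\qquad r_{i+1}=p_i-\tfrac\epsilon2g_{i+1}.$$
In particular $p_i=p_{i-1}-\epsilon g_i$. Both $\Phi$ and the change of coordinates $(\theta,r)\mapsto(\theta,p)$ preserve volume. A *segment* is a finite set of consecutive states of a trajectory.

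We measure the simulation error with
$$\hat H_i=H(z_i)-\tfrac{\epsilon^2}8|g_i|^2=U(\theta_i)+\tfrac12|p_i|^2+\tfrac\epsilon2p_i\cdot g_i. \tag{1}$$
It is a standard fact, checked by substitution, that the increment of $\hat H$ is a trapezoid rule error:
$$\hat H_{i+1}-\hat H_i=U(\theta_{i+1})-U(\theta_i)-\tfrac\epsilon2p_i\cdot(g_i+g_{i+1}). \tag{2}$$
If $\nabla U$ is $\beta$-Lipschitz, this is at most $\beta\epsilon^2|p_i|^2/2$ in absolute value.

An iteration of NUTS with depth limit $J$ draws $r\sim\mathcal N(0,I)$ and then repeatedly doubles the trajectory, forwards or backwards with equal probability. Drawing all $J$ directions in advance gives nested segments $B_0\subset\dots\subset B_J$, where $B_0$ is the initial state and $|B_k|=2^k$. We call $B_J$ the *full tree*. Its *blocks* are $B_J$ and the segments obtained from it by repeated halving. A block of $2^k$ states has *height* $k$. A block with end states $z^-,z^+$ *fails* if it makes a U-turn:
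$$(\theta^+-\theta^-)\cdot r^-<0\quad\text{or}\quad(\theta^+-\theta^-)\cdot r^+<0. \tag{3}$$

There are two ways to weight the states.

- **Slice weights.** Draw $u$ uniformly from $(0,e^{-H})$, with $H$ evaluated at the initial state, and set $a_i=\mathbb I[u\le e^{-H(z_i)}]$. A single state also fails if $H(z_i)+\log u\ge\Delta_{\max}$, for a fixed $\Delta_{\max}>0$.
- **Multinomial weights.** Set $a_i=e^{-H(z_i)}$. In this case let $u$ be an unused uniform variable on $(0,1)$.

Write $a(B)=\sum_{i\in B}a_i$. The *final block* $\mathcal O$ is the largest $B_k$ with no failing proper sub-block. There are two ways to select the next state from it.

- **Direct selection.** Choose $j\in\mathcal O$ with probability proportional to $a_j$.
- **Progressive selection.** Begin with the initial state. For each $B_k\subseteq\mathcal O$ with $k\ge1$, in increasing order, propose a weighted draw from $B_k\setminus B_{k-1}$. Accept it with probability $\min\{1,a(B_k\setminus B_{k-1})/a(B_{k-1})\}$.

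With slice weights, these are Algorithms 2 and 3 of Hoffman and Gelman (2011), with a depth limit. With multinomial weights, they are the variants described by Betancourt (2017).

Let $P$ be the transition kernel on positions of any of these four samplers. Norms and inner products of functions of $\theta$ are those of $L^2(\pi)$. The absolute spectral gap is
$$\operatorname{gap}(P)=1-\sup\{\|Pf\|:\ \textstyle\int f\,d\pi=0,\ \|f\|=1\}.$$
A stationary run of $M$ iterations has effective sample size at least $M\operatorname{gap}(P)/2$ for every square-integrable function.

## 3 Removing the Dependence on the Condition Number

We place two conditions on the target and two on the step size. The universal constant $C_0$ is fixed in Theorem 1.

- **C.1:** $0\preceq\nabla^2U\preceq\beta I$.
- **C.2:** $|\theta-\theta^*|\le\tau\sqrt{2D}$ whenever $U(\theta)\le D$.
- **C.3:** $\epsilon\sqrt\beta\le1/(C_0D^2)$.
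- **C.4:** $|\hat H_n-\hat H_0|\le1/(C_0D)$ for every segment $z_0,\dots,z_n$ with $n\epsilon\le C_0\tau$ and $|p_i|^2\le C_0D$ for $0\le i<n$.

C.2 only names the largest scale of the target, since every log-concave density satisfies it for some finite $\tau$. If $\nabla^2U\succeq mI$ with $m>0$, we may take $\tau=m^{-1/2}$. We set $\kappa=\beta\tau^2$. C.1 implies $\kappa\ge1$, so C.3 gives $\epsilon\le\tau/C_0$. C.1 and C.2 also give
$$|\nabla U|^2\le2\beta U,\qquad |\theta-\theta^*|\le\tau\sqrt{2D}\max\{1,U(\theta)/D\}. \tag{4}$$
C.3 and C.4 hold for all sufficiently small $\epsilon$. We defer explicit thresholds to Section 4.1.

**Theorem 1.** *There are universal constants $C_0,C_1$ such that, under C.1–C.4 and for every $J\ge2$, each of the four samplers is reversible with respect to $\pi$ and satisfies*
$$\operatorname{gap}(P)\ \ge\ e^{-C_1D}\min\{1,(2^J\epsilon/\tau)^2\}.$$

Thus the gap is at least $e^{-C_1D}$ whenever $2^J\epsilon\ge\tau$. The same bound holds with no depth limit, provided the doubling stops almost surely. In that case the limited and unlimited iterations agree with probability tending to one as $J\to\infty$.

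The proof has four stages. We first show that the spectral gap controls a local measure $G$ of how much a function varies along trajectories. Next, $G$ controls the variance of the function on any nearly straight segment. We then use straight segments to show that a slowly mixing function cannot be concentrated in the tails. Finally we handle the bulk of the target with a test function supported on straight segments.

**Conventions.** Let $K$ be a large universal constant, and put
$$R=K\sqrt D,\qquad \Lambda=KD,\qquad \rho=\max\{1,(\tau/(2^J\epsilon))^2\}.$$
We choose $K$ first, and then choose $C_0$ large in terms of $K$. In this section $C$ denotes a universal constant independent of both, and $C'$ denotes a constant depending only on $K$ and $C_0$. We write $A\lesssim B$ for $A\le e^{C'D}B$. A ball of radius $t\sqrt D$ with $t\ge1$ has volume between $1$ and $(5t)^D$.

Fix a Borel function $f$ with mean zero and $\|f\|=1$, and write $f_i=f(\theta_i)$. For a stationary transition $\theta\to\theta'$, set
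$$\mathcal E=1-|\langle f,Pf\rangle|=\tfrac12\min_\pm\mathbb E\,(f(\theta')\pm f(\theta))^2 .$$
Once $P$ is known to be reversible, it suffices to prove $1\lesssim\rho\mathcal E$.

### 3.1 What One Iteration Controls

We recall the argument for reversibility (see Durmus et al., 2023), because we need its formulas. Let $y$ be the first state of the full tree, and let $i$ be the index of the initial state in that tree. The directions make $i$ uniform. By volume preservation, the stationary joint density of $(y,u,i)$, with $u\in(0,1)$, is
$$2^{-J}Z_\mu^{-1}a_i. \tag{5}$$

Given $(y,u)$, the maximal blocks with no failing proper sub-block partition the full tree, and $\mathcal O$ is the one containing $i$. Let $T(i,j)$ be the probability of selecting $j$. For a block $B\subseteq\mathcal O$, the probability $s(B)$ of ending in $B$ is the same for all starts in $B$. Under direct selection it is $a(B)/a(\mathcal O)$. Under progressive selection it is the probability of rejecting every proposal made after $B$ is complete.

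For distinct $i,j\in\mathcal O$ of positive weight, let $B$ be the smallest block containing both, with halves $B',B''$. Then
$$a_iT(i,j)=\frac{s(B)a_ia_j}{a(B)}\quad\text{(direct)},\qquad a_iT(i,j)=\frac{s(B)a_ia_j}{\max\{a(B'),a(B'')\}}\quad\text{(progressive)}. \tag{6}$$
Both expressions are symmetric, so $P$ is reversible.

For any block $B\subseteq\mathcal O$, symmetry shows that the total weight entering $B$ is $(1-s(B))a(B)$. By (6), a move that enters $B$ lands at $j$ with probability proportional to $a_j$. Hence, for any real numbers $h_j$ and $c_i$,
$$\sum_{i\notin B}\sum_{j\in B}a_iT(i,j)(h_j-c_i)^2\ge(1-s(B))\min_c\sum_{j\in B}a_j(h_j-c)^2. \tag{7}$$
If the parent $B^+$ of $B$ also lies in $\mathcal O$, both selection rules satisfy
$$1-s(B)\ge a(B^+\setminus B)/a(B^+). \tag{8}$$

Call a segment *regular* if none of its sub-segments satisfies (3) and $H$ varies on it by at most $R^2$. Partition the full tree into maximal regular blocks, and halve each one that has more than one state. We call the resulting blocks *cells*. They depend only on $y$, and a block whose parent is regular lies in a single cell. Define
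$$G(z)=\mathbb E\,(f(\theta)-\bar f_Q)^2 .$$
Here $Q$ is the cell of the initial state $z=(\theta,r)$, $\bar f_Q$ is the unweighted mean of $f$ on $Q$, and the expectation is over the directions.

**Lemma 1.** *We have $\int G\,d\mu\lesssim\mathcal E$, and*
$$\int\min\{e^{-H(z_0)},e^{-H(z_1)}\}\,(|f_1|-|f_0|)^2\,dz_0\le8Z_\mu\mathcal E. \tag{9}$$

*Proof.* Fix $y$ and a cell $Q$ with at least two states. Its parent $Q^+$ is regular. Put $\alpha=\min_{Q^+}e^{-H}$.

With slice weights and $u\le\alpha$, all weights on $Q^+$ equal one and $Q^+$ lies in a final block, so $1-s(Q)\ge1/2$ by (8). With multinomial weights, $Q^+$ always lies in a final block, its weights are at least $\alpha$, and $1-s(Q)\ge e^{-R^2}/2$.

Apply (7) to $Q$ with $h_j=f_j$ and $c_i=\pm f_i$, and integrate over $u$. In either case the result is at least
$$\tfrac12e^{-R^2}\alpha\sum_{j\in Q}(f_j-\bar f_Q)^2\ \ge\ \tfrac12e^{-2R^2}\sum_{j\in Q}e^{-H(z_j)}(f_j-\bar f_Q)^2 .$$
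Summing over cells and integrating over $y$ using (5) gives $\int G\,d\mu\le4e^{2R^2}\mathcal E$.

For (9), let $h=|f|$, so that $\mathbb E(h(\theta')-h(\theta))^2\le2\mathcal E$. A block $B=\{j,k\}$ with both weights positive lies in a final block. By (6) and (7), the moves that end in $B$ contribute at least
$$\big(s(B)+1-s(B)\big)\frac{a_ja_k}{a_j+a_k}(h_j-h_k)^2\ge\tfrac12\min\{a_j,a_k\}(h_j-h_k)^2 .$$
Integrate over $u$ and $y$, and sum over the $2^{J-1}$ blocks of height one. ∎

### 3.2 Nearly Straight Segments

Call a segment $I$ *guided* if $\epsilon|I|\le C_0\tau$ and there is a vector $w$ such that
$$R/2\le|w|\le10R,\qquad |p_i-w|\le|w|/4,\qquad \epsilon|g_i|\le|w|/100\qquad(i\in I).$$
A U-turn may occur just outside such a segment, so NUTS need not select the whole segment with appreciable probability. The next lemma shows that this costs only a constant factor. Its proof combines a pointwise inequality of the kind used by Hajłasz (1996) with the classical Whitney chain and Hardy argument.

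**Lemma 2.** *Every guided segment $I$ satisfies*
$$\min_c\sum_{i\in I}(f_i-c)^2\le C'\rho\sum_{i\in I}G(z_i).$$

*Proof.* Let $I^+$ be $I$ with three states added at each end. One step changes $\epsilon g$ by at most $\epsilon^2\beta|p|$. Proceeding one step at a time and using C.3, we find that $\epsilon|g_i|\le|w|/50$ on $I^+$, and that $p_i$ and $r_i$ stay within $|w|/2$ of $w$. Any two such vectors have positive inner product. Since $\theta^+-\theta^-$ is a sum of vectors $\epsilon p_i$, no sub-segment of $I^+$ satisfies (3). By C.4 on $I$, (2) for the added steps, and (1), $H$ varies on $I^+$ by at most $7+R^2/200\le R^2$. So $I^+$ is regular.

Write $I=\{1,\dots,n\}$. Call $i,j\in I$ *linked* if $|i-j|\le1$ or $8|i-j|\le\min\{i,n+1-i,2^J\}$. We claim that linked indices satisfy
$$(f_i-f_j)^2\le4\,(G(z_i)+G(z_j)). \tag{10}$$

To see this, tile $\mathbb Z$ by full trees with a uniformly random offset. For each $i$, the expectation of $(f_i-\bar f_{Q(i)})^2$ is $G(z_i)$, where $Q(i)$ is the cell containing $i$. For linked $i\ne j$, choose $k$ with $2|i-j|\le2^k<4|i-j|$. With probability at least $1/2$, the two indices share a block of height $k$. Its parent has height at most $J$ and lies in $I^+$, so it is regular. On this event $Q(i)=Q(j)$, and hence
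$$(f_i-f_j)^2\le2(f_i-\bar f_{Q(i)})^2+2(f_j-\bar f_{Q(j)})^2 .$$
Taking expectations proves (10).

Now define
$$l_1=1,\qquad n_t=\max\{1,\lfloor\min(l_t,2^J)/32\rfloor\},\qquad l_{t+1}=l_t+n_t,\qquad I_t=[l_t,l_{t+1}),$$
stopping at the index $s$ for which $I_s$ contains $\lceil n/2\rceil$. Let $I_t'$ be the image of $I_t$ under $i\mapsto n+1-i$.

Any two points of $I_{t-1}\cup I_t$ are linked. Indeed, this union is an interval of at most $2n_t$ integers containing $l_t$, which settles the case $n_t=1$. If $n_t\ge2$, then $8|i-j|\le\min(l_t,2^J)/2$ on the union, while $\min(i,n+1-i)\ge l_t-2n_t\ge l_t/2$. The same argument applies to $I_s\cup I_s'$.

Let $c$ be the mean of $f$ on $I_s$. Let $x_t^2$ and $\bar G_t$ be the means of $(f-c)^2$ and $G$ on $I_t$. Averaging (10) over pairs, and using Minkowski's and Jensen's inequalities, gives
$$x_t\le x_{t+1}+e_t,\quad\text{where } e_t=2(\bar G_t+\bar G_{t+1})^{1/2},\qquad\text{and}\qquad x_s^2\le8\bar G_s .$$
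Also $N_t:=n_1+\dots+n_t\le2l_t\le\lambda n_t$, where $\lambda=128\max\{1,n/2^J\}$. Summation by parts gives
$$S:=\sum_{t\le s}n_tx_t^2=N_sx_s^2+\sum_{t<s}N_t(x_t^2-x_{t+1}^2)\le\lambda n_sx_s^2+2\lambda\sum_{t<s}n_tx_te_t .$$
The last term is at most $S/2+2\lambda^2\sum_{t<s}n_te_t^2$. Since $n_t$ is nondecreasing, it follows that $S\le C\lambda^2\sum_IG$.

The reflected intervals obey the same bound with the same $c$, because the points of $I_s\cup I_s'$ are linked. The two families cover $I$, and $\lambda^2\le CC_0^2\rho$. ∎

### 3.3 Leaving the Tails

From a point of high potential, we aim the momentum at the nearest point where the potential is lower by $\Lambda$. Convexity then keeps the trajectory straight. The monotone quantity below is a discrete form of the classical pseudo-conformal identity. Weighted time averages of this kind are used for convex optimization by Wang et al. (2026), and for sampling by Mitra et al. (2026).

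**Lemma 3.** *Suppose that $U(\theta_0)\ge\Lambda$ and $\epsilon|\nabla U(\theta_0)|\le\sqrt D/K^3$. There are a vector $w$ and an integer $n$, depending measurably on $\theta_0$, with the following property. If $|p_0-w|\le\sqrt D$, then the segment $z_0,\dots,z_n$ is guided and has $|p_i|\le3R$, and at least one twentieth of its states satisfy $U(\theta_i)\le U(\theta_0)-\Lambda/8$.*

*Proof.* Let $\bar\theta$ be the point of $\{U\le U(\theta_0)-\Lambda\}$ nearest to $\theta_0$. Put $d=|\bar\theta-\theta_0|$, $V=U-U(\bar\theta)$ and $V_i=V(\theta_i)$, so that $V_0=\Lambda$.

Convexity gives $d\ge\Lambda/|g_0|$. The point $\theta_0+(\Lambda/U(\theta_0))(\theta^*-\theta_0)$ lies in the sublevel set, which bounds $d$ from above through (4). Thus
$$K^3\epsilon R\le d\le\sqrt2R\tau .$$
Set $N=3\lfloor d/(3\epsilon R)\rfloor$, $n=2N/3$ and $w=(\bar\theta-\theta_0)/(N\epsilon)$. Then $N\ge K^3-3$, $N\epsilon\le\sqrt2\tau$ and $R\le|w|\le2R$.

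We prove by induction on $k\le n$ that
$$|p_k-w|\le R/8,\qquad \epsilon|g_k|\le R/(20K^2). \tag{11}$$
This holds for $k=0$. Suppose it holds for all indices below $k$. For $i\le k$ we have $|\theta_i-\theta_0|\le\frac98n\epsilon|w|=3d/4$. By the choice of $\bar\theta$, therefore, $V\ge0$ on the ball of radius $d/4$ about $\theta_i$.

By C.4 and (1), $V_{k-1}\le4R^2$, and so $V_k\le5R^2$ by smoothness. Moving a distance $t=K^3\epsilon R/4\le d/4$ from $\theta_k$ against the gradient gives $0\le V_k-t|g_k|+\beta t^2/2$. Hence
$$\epsilon|g_k|\le20R/K^3+\epsilon^2\beta K^3R/8\le R/(20K^2).$$
This is the second half of (11), and it implies $|p_k|\le3R$. Using C.4 and (1) again,
$$0\le V_i\le\bar V_i:=\Lambda+2D+\tfrac12(|p_0|^2-|p_i|^2)\qquad(i\le k).$$

Define
$$s_i=N-i,\qquad A_i=(\theta_i-\bar\theta)/\epsilon+s_ip_i,\qquad Y_i=\tfrac12|A_i|^2+s_i^2\bar V_i .$$
Note that $A_{i-1}=(\theta_i-\bar\theta)/\epsilon+s_ip_{i-1}$. Expanding the squares and using convexity, we obtain for $1\le i\le k$
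$$Y_i-Y_{i-1}=-(2s_i+1)\bar V_{i-1}-s_i(\theta_i-\bar\theta)\cdot g_i\le-s_i(2V_{i-1}+V_i)\le0. \tag{12}$$
Since $A_0=N(p_0-w)$, we have $Y_0\le N^2(\Lambda+3D)$. Therefore $|A_i|\le2N\sqrt\Lambda$ for $i\le k$.

Now $p_i-p_{i-1}=(A_i-A_{i-1})/s_i$, where $1/s_i$ is increasing and at most $3/N$. Summation by parts gives $|p_k-p_0|\le12\sqrt\Lambda$. Thus $|p_k-w|\le13R/\sqrt K\le R/8$. This completes the induction and shows that the segment is guided.

Finally, summing (12) gives
$$\sum_{i=1}^ns_i(2V_{i-1}+V_i)\le N^2\Lambda(1+3/K).$$
Each $V_i$ has coefficient at most $3N$, and the coefficients sum to $4N^2/3-N$. If fewer than $N/20$ of the $V_i$ were at most $7\Lambda/8$, the left side would be at least $(497/480-1/N)N^2\Lambda$. This is impossible for large $K$. Since $N\ge n+1$, the lemma follows. ∎

**Lemma 4.** $\displaystyle\int_{U\ge\Lambda}f^2\,d\pi\le e^{-\Lambda/10}+e^{C'D}\rho\mathcal E$.

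*Proof.* We split $\{U\ge\Lambda\}$ according to whether $\epsilon|\nabla U|\le\sqrt D/K^3$.

**Moderate gradients.** For an integer $\ell\ge0$, let $S_\ell$ be the set of initial states $(\theta_0,p_0)$ allowed in Lemma 3 with $\ell\le U(\theta_0)<\ell+1$. Each of them begins a guided segment $I$ on which $H\le\ell+7R^2$. At least one twentieth of the states of $I$ lie in
$$L_\ell=\{U\le\ell+1-\Lambda/8,\ |p|\le3R\}.$$
For any $c$, summing $c^2\le2(f_i-c)^2+2f_i^2$ over those states bounds $|I|c^2$. This yields
$$\sum_If_i^2\le82\sum_I(f_i-c)^2+80\sum_If_i^2\,\mathbb I[z_i\in L_\ell].$$
By Lemma 2, $\sum_If_i^2\le\sum_I\gamma_\ell(z_i)$, where
$$\gamma_\ell=80f^2\,\mathbb I_{L_\ell}+C'\rho\,G\,\mathbb I[H\le\ell+7R^2].$$

We pass from trajectories to integrals by the transference method of Calderón (1968). On a given trajectory, cover the visits to $S_\ell$ at times $0,\dots,M-1$ by their segments. A minimal subcover contains each index at most twice. With $N_*=\lceil C_0\tau/\epsilon\rceil$, we get
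$$\sum_{i=0}^{M-1}f_i^2\,\mathbb I[z_i\in S_\ell]\le2\sum_{i=0}^{M+N_*}\gamma_\ell(z_i).$$
Integrate over $z_0$, divide by $M$, and let $M\to\infty$. Volume preservation gives $\int_{S_\ell}f^2dz\le2\int\gamma_\ell\,dz$.

Multiply by $e^{-\ell}/Z$ and sum over $\ell$. The allowed momenta at each position have volume at least one, and $\sum_{\ell\ge x}e^{-\ell}\le2e^{-x}$. So the positions with moderate gradient contribute at most
$$C(15K)^De^{-\Lambda/8}+e^{C'D}\rho\int G\,d\mu .$$

**Steep gradients.** Let $g=\nabla U(\theta_0)$ satisfy $\epsilon|g|>\sqrt D/K^3$. Take $r$ within $\sqrt D$ of $-(K^4+1)\sqrt D\,g/|g|$. Then $|r|\le2K^4\sqrt D$, $\epsilon r\cdot g\le-\Lambda$ and $\beta\epsilon^2|r|^2\le1$. After one leapfrog step from $z_0=(\theta_0,r)$,
$$U(\theta_1)\le U(\theta_0)+\epsilon r\cdot g-\tfrac{\epsilon^2}2|g|^2+\beta\epsilon^2|r|^2+\tfrac{\beta\epsilon^4}4|g|^2\le U(\theta_0)-\Lambda+1 .$$

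Put $v=g_1-g$. A convex function with $\beta$-Lipschitz gradient satisfies $U(\theta_1)-U(\theta_0)\le g_1\cdot(\theta_1-\theta_0)-|v|^2/(2\beta)$ (Nesterov, 2004, Theorem 2.1.5). With (1) and (2), this gives
$$H(z_1)-H(z_0)\le\tfrac\epsilon2r\cdot v-\Big(\frac1{2\beta}-\frac{\epsilon^2}8\Big)|v|^2\le\tfrac14\beta\epsilon^2|r|^2\le1 .$$
Hence $e^{-U(\theta_0)}\lesssim\min\{e^{-H(z_0)},e^{-H(z_1)}\}$.

Integrate $f_0^2\le2f_1^2+2(|f_1|-|f_0|)^2$ over these $(\theta_0,r)$ against $\pi(d\theta_0)\,dr$. The second term contributes $\lesssim\mathcal E$ by (9). For fixed $r$, the map $\theta_0\mapsto\theta_1=\theta_0+\epsilon r-\epsilon^2\nabla U(\theta_0)/2$ is injective, with Jacobian determinant at least $(1-\epsilon^2\beta/2)^D\ge1/2$. So the first term contributes at most $4e^{1-\Lambda}(10K^4)^D$.

Adding the two cases and using Lemma 1 proves the claim when $K$ is large. ∎

We will also need to compare $f$ with its small translates.

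**Lemma 5.** *For every vector $v$ with $|v|\le2R$,*
$$\int_{U\le2R^2}(f(\theta-\epsilon v)-f(\theta))^2\,d\pi\lesssim\rho\mathcal E .$$

*Proof.* Let $p$ lie within $\sqrt D$ of a fixed vector of length $5R$. In the coordinates $(\theta,p)$, the states $(\theta,p)$ and $(\theta-\epsilon v,p+v)$ both move to position $\theta+\epsilon p$ in one step. Their momenta have lengths in $[R,8R]$. By (4) and C.3, each begins a guided segment of two states on which $H\le40R^2$.

Compare $f(\theta)$ and $f(\theta-\epsilon v)$ with $f(\theta+\epsilon p)$ using Lemma 2, and integrate over $\theta$ and $p$. By volume preservation, the result is at most $C'\rho Z^{-1}\int_{H\le40R^2}G\,dz$. Lemma 1 completes the proof. ∎

### 3.4 A Test Function Supported on Straight Segments

Let $\mathcal A\varphi=\Delta\varphi-\nabla U\cdot\nabla\varphi$. We use two standard facts about this operator (see Cordero-Erausquin et al., 2004).

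First, $\mathcal A(C_c^\infty)$ is dense among the mean-zero functions in $L^2(\pi)$. Indeed, suppose that $h$ is orthogonal to it. Then $\Delta(he^{-U})=-\operatorname{div}(he^{-U}\nabla U)$, so $h\in H^1_{\rm loc}$ by elliptic regularity. Testing with $\zeta^2h$ for a cutoff function $\zeta$ gives $\int\zeta^2|\nabla h|^2d\pi\le4\int h^2|\nabla\zeta|^2d\pi$. Dilating the cutoff shows that $h$ is constant.

Second, integration by parts gives Bochner's identity for $\varphi\in C_c^\infty$:
$$\|\mathcal A\varphi\|^2=\int\big(\|\nabla^2\varphi\|_F^2+\nabla\varphi\cdot\nabla^2U\,\nabla\varphi\big)\,d\pi .$$

Choose $\varphi\in C_c^\infty$ with $\|\mathcal A\varphi\|\le1$ and $\langle f,\mathcal A\varphi\rangle\ge1/2$. Put $b=\nabla\varphi$ and $\omega=\|\nabla^2\varphi\|_F+|\mathcal A\varphi|$. Then
$$\|\omega\|\le2,\qquad |b\cdot\nabla U|\le\sqrt D\,\omega .$$

Hypocoercivity proofs use test functions that are linear in the momentum, such as $p\cdot b(\theta)$ (Dolbeault et al., 2015; Cao et al., 2023; Eberle and Lörler, 2024). We need one that vanishes on trajectories that may turn. We therefore introduce a threshold and an auxiliary vector $w$, which stays fixed along each trajectory.

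On triples $y=(\theta,p,w)$, let
$$H^+=U(\theta)+\tfrac12|p|^2+\tfrac12|w|^2,\qquad \nu(dy)=Z_\nu^{-1}e^{-H^+}dy,$$
and define
$$\psi(y)=\big((p+w)\cdot b(\theta)-2R|b(\theta)|\big)_+,\qquad\Gamma=\{\psi>0\}.$$
Write $S=p+w$. Where $b\ne0$, decompose $S=S_1\hat b+S_\perp$ orthogonally, with $\hat b=b/|b|$. Then $\Gamma=\{b\neq0,\ S_1>2R\}$, and on $\Gamma$
$$H^+=R^2+U+X,\qquad X=\big(\tfrac14S_1^2-R^2\big)+\tfrac14|S_\perp|^2+\tfrac14|p-w|^2 . \tag{13}$$
All three terms of $X$ are nonnegative on $\Gamma$. So if $\psi>0$ and $H^+$ is close to $R^2$, then $p$ must be close to the fixed vector $w$. This is what will make the relevant segments guided.

#### 3.4.1 The derivative of the test function

The derivative of $\psi$ along the Hamiltonian dynamics is $\xi_0+\xi_1$, where
$$\xi_0=-\mathbb I_\Gamma\,b\cdot\nabla U,\qquad \xi_1=\mathbb I_\Gamma\,(S-2R\hat b)\cdot\nabla^2\varphi\,p .$$
Let $q=\Pr(\mathcal N(0,2)>2R)\ge e^{-CR^2}$. Under $\nu$, the vectors $S$ and $p-w$ are independent, each with law $\mathcal N(0,2I)$. Where $b\ne0$, Gaussian integration by parts gives
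$$\mathbb E[\mathbb I_\Gamma(S-2R\hat b)p^T\mid\theta]=\tfrac12\mathbb E[\mathbb I_\Gamma(S-2R\hat b)S^T\mid\theta]=qI .$$
On $\{b=0\}$ we have $\xi_0=\xi_1=0$, and $\nabla^2\varphi=0$ almost everywhere. Therefore
$$\mathbb E_\nu[f\,(\xi_0+\xi_1)]=q\langle f,\mathcal A\varphi\rangle\ge q/2. \tag{14}$$

Given $\theta$ and $\Gamma$, the first term of $X$ has density proportional to $(R^2+t)^{-1/2}e^{-t}$ on $t>0$. It is thus stochastically smaller than a unit exponential. The remainder of $X$ is an independent $\chi^2_{2D-1}/2$ variable. So the conditional means of $X^2$ and $e^{X/2}$ are at most $CD^2$ and $4^D$.

On $\Gamma$ we have $|S-2R\hat b|^2\le4X$ and $|p|^2\le2(R^2+X)$, which give $|\xi_k|\le3\omega(R^2+X)$ for $k=0,1$. The Cauchy–Schwarz and Markov inequalities now yield
$$\begin{gathered}\mathbb E[\xi_k^2\mid\theta]\le CqR^4\omega^2,\qquad \mathbb E[|\xi_k|\mid\theta]\le CqR^2\omega,\\ \mathbb E\big[|\xi_k|\,\mathbb I[X\ge\Lambda]\mid\theta\big]\le CqR^2\omega\,2^De^{-\Lambda/4}.\end{gathered} \tag{15}$$

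To discretize, use the volume-preserving maps
$$F^0_ty=(\theta,\ p+t\epsilon\nabla U(\theta),\ w),\qquad F^1_ty=(\theta+t\epsilon p,\ p,\ w).$$
A trajectory $y_i=(\theta_i,p_i,w)$ satisfies $F^0_1y_{i+1}=F^1_1y_i$. Put $\psi_i=\psi(F^0_1y_i)$. Since $\psi$ is locally Lipschitz,
$$\frac{\psi_{i+1}-\psi_i}\epsilon=\Xi(y_i),\qquad\text{where }\ \Xi(y)=\sum_{k=0}^1\int_0^1\xi_k(F^k_ty)\,dt. \tag{16}$$

Set $\eta=1/(K^3D)$. On $\{H^+\le4R^2\}$, (4) and C.3 bound each of
$$\epsilon|\nabla U|,\qquad |H^+\circ F^k_t-H^+|\quad(|t|\le1),\qquad \big|\hat H+\tfrac12|w|^2-H^+\big| \tag{17}$$
by $C\epsilon\sqrt\beta R^2\le CK^2/(C_0D)$. We take $C_0$ large enough that these quantities, and the tolerance in C.4, are at most $\eta$.

#### 3.4.2 Cutting trajectories into pieces

Cut each trajectory between $i-1$ and $i$ whenever $\psi_i=0$. By (16), $\Xi$ sums to zero on every finite piece.

Call $y$ *marked* if $F^k_ty\in\Gamma\cap\{H^+<R^2+2\Lambda\}$ for some $k\in\{0,1\}$ and $t\in[0,1]$. The marked points form an open set. We *keep* the pieces that contain a marked point.

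**Lemma 6.** *A kept piece is finite. On it, $H^+$ is at most $R^2+2\Lambda+1$ and varies by at most $3\eta$. If it has more than one point, it is guided.*

*Proof.* By (17), a marked point has $H^+\le R^2+2\Lambda+\eta$. This settles pieces with one point. In a longer piece, let $I$ be any finite sub-interval that contains the marked point and on which $H^+\le R^2+2\Lambda+1$.

For each $i\in I$, at least one of $\psi_i,\psi_{i+1}$ is positive. So one of the points $F^k_1y_i$ lies in $\Gamma$. By (13) and (17), its momentum $p'$ satisfies
$$|p'-w|\le3\sqrt\Lambda,\qquad|p'+w|\ge2R,\qquad|p'-p_i|\le\eta .$$
Hence $|p_i-w|\le R/8$ and $|w|\ge R/2$. Since $H^+\le2R^2$ on $I$, we also have $|w|\le2R$ and $\epsilon|g_i|\le\eta$, and (4) gives $|\theta_i-\theta^*|\le3KR\tau$.

Each step advances by at least $\epsilon R/3$ in the direction of $w$. Therefore $\epsilon|I|\le19K\tau\le C_0\tau$, and $I$ is guided.

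By (17), a point adjacent to $I$ has $H^+\le2R^2$. So C.4 applies to $I$ with that point added, and with (17) it shows that $H^+$ varies there by at most $3\eta$. The added point thus has $H^+\le R^2+2\Lambda+4\eta\le R^2+2\Lambda+1$. We may therefore keep extending $I$ within the piece. The bound on $|I|$ shows that this process exhausts the piece after finitely many steps. ∎

#### 3.4.3 Proof of Theorem 1

On each kept piece, let $W$ be constant and equal to the value of $e^{-H^+}$ at the first point of the piece. Let $W=0$ elsewhere. We estimate
$$\mathcal I=Z_\nu^{-1}\int W(y)f(\theta)\,\Xi(y)\,dy$$
in two ways.

**Upper bound.** Let $\Omega$ be the set of first points of kept pieces. By volume preservation, an integral over $\{W>0\}$ equals the integral over $\Omega$ of the sum along the piece.

On a kept piece, $W\le1$ is constant and $\Xi$ sums to zero, so we may subtract any constant from $f$. Pieces with one point contribute nothing. Lemmas 2 and 6 and the Cauchy–Schwarz inequality give
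$$\mathcal I^2\le C'\rho\Big(Z_\nu^{-1}\int_{W>0}G\,dy\Big)\Big(Z_\nu^{-1}\int_{W>0}\Xi^2\,dy\Big).$$
On $\{W>0\}$, both $H+|w|^2/2$ and $H^+\circ F^k_t$ are at most $2R^2$. The first bracket is therefore $\lesssim\mathcal E$ by Lemma 1, and the second is $\lesssim1$ by (15) and (16). Thus
$$|\mathcal I|\lesssim\sqrt{\rho\mathcal E}. \tag{18}$$

**Lower bound.** Changing variables in (16) gives
$$\mathcal I=\sum_{k=0}^1\int_0^1\mathbb E_\nu\big[\chi^k_t\,f(\theta-kt\epsilon p)\,\xi_k\big]\,dt,\qquad\chi^k_t(y)=W(F^k_{-t}y)\,e^{H^+(y)} .$$
If $\chi^k_t(y)\ne0$, then Lemma 6 and (17) give $H^+(y)\le2R^2$ and $|\chi^k_t(y)-1|\le8\eta$. If $\chi^k_t(y)=0$ and $y\in\Gamma$, then $F^k_{-t}y$ is not marked. In that case (13) shows that $U\ge\Lambda$ or $X\ge\Lambda$.

By Lemma 5 and (15), replacing $f(\theta-t\epsilon p)$ by $f(\theta)$ causes an error $\lesssim\sqrt{\rho\mathcal E}$. By (15) and $\|\omega\|\le2$, then replacing $\chi^k_t$ by $1$ causes an error of at most
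$$CqR^2\big(\eta+2^De^{-\Lambda/4}+\|f\,\mathbb I[U\ge\Lambda]\|\big).$$
Lemma 4 bounds this by
$$Cq\big(K^{-1}+K^2D\,2^De^{-KD/4}+K^2D\,e^{-KD/20}\big)+e^{C'D}\sqrt{\rho\mathcal E}.$$
For large $K$, the first term is at most $q/4$ for every $D\ge1$. After the two replacements, what remains is the left side of (14). Hence
$$\mathcal I\ge q/4-e^{C'D}\sqrt{\rho\mathcal E}.$$

Together with (18), this gives $q\lesssim\sqrt{\rho\mathcal E}$. Since $q\ge e^{-CK^2D}$, we conclude that $\mathcal E\ge e^{-C_1D}/\rho$. As $P$ is self-adjoint, the infimum of $\mathcal E$ over $f$ equals $\operatorname{gap}(P)$. ∎

## 4 Evaluating the Bound

We now find step sizes that satisfy C.3 and C.4, convert Theorem 1 into a bound on gradient evaluations, and show that its dependence on $D$ and $J$ has the right form. In this section $c$ and $C$ denote positive universal constants.

### 4.1 Models and Step Sizes

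**General log-concave targets:** By (2), the error in C.4 is at most $C_0^2\tau\epsilon\beta D/2$. So C.3 and C.4 hold whenever
$$\epsilon\sqrt\beta\le cD^{-2}\kappa^{-1/2}.$$
Theorem 1 therefore applies to every target satisfying C.1, including those with exponential tails.

**Multivariate normal:** The right side of (2) vanishes, so C.3 alone suffices, for every covariance matrix.

**Lipschitz Hessian:** If $\nabla^2U$ is $L_H$-Lipschitz in operator norm, the trapezoid error (2) is at most $L_H\epsilon^3|p_i|^3/12$, an estimate also used by Bou-Rabee (2026). It then suffices that
$$\epsilon\le cD^{-2}\min\{\beta^{-1/2},(L_H\tau)^{-1/2}\}.$$

**Smoother targets:** Let $k\ge2$, and suppose that $U$ is smooth with $\|\nabla^jU\|\le B\beta^{j/2}$ for $3\le j\le2k$. Appendix A shows that it suffices to take
$$\epsilon\sqrt\beta\le c(k,B,D)\,\kappa^{-1/(2k)}. \tag{19}$$

**Bayesian logistic regression:** Up to an additive constant,
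$$U(\theta)=\sum_i\log(1+e^{-y_ix_i\cdot\theta})+|\theta|^2/(2\sigma^2),\qquad y_i\in\{-1,1\}.$$
Take $\tau=\sigma$ and $\beta=\sigma^{-2}+\|\mathbf X\|_{\rm op}^2$, where $\mathbf X$ is the design matrix. For $j\ge3$, the $j$th derivative along a unit vector $e$ is at most $c_j\sum_i|x_i\cdot e|^j\le c_j\beta^{j/2}$ in absolute value. So (19) applies for every $k$, with $B$ independent of the data.

### 4.2 The Number of Gradient Evaluations

Suppose that $\nabla^2U\succeq\tau^{-2}I$, and start the chain from $\mathcal N(\theta^*,\beta^{-1}I)$. This law has density at most $\kappa^{D/2}$ relative to $\pi$. Take $J=\lceil\log_2(\tau/\epsilon)\rceil$.

By Theorem 1, the total variation error is at most $\delta\in(0,1)$ after $e^{CD}\log(2\kappa/\delta)$ iterations. Each iteration evaluates at most $2\tau/\epsilon$ gradients. With the largest step sizes allowed in Section 4.1, the total cost in fixed dimension is $O(\log(2\kappa/\delta))$ times the following factor.

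| Target | Factor |
|---|---|
| Bounded Hessian | $\kappa$ |
| Lipschitz Hessian | $\kappa^{1/2}+L_H^{1/2}\tau^{3/2}$ |
| Bounded derivatives through order $2k$, with $k$ and $B$ fixed | $\kappa^{1/2+1/(2k)}$ |
| Logistic regression | $\kappa^{1/2+o(1)}$ |
| Multivariate normal | $\kappa^{1/2}$ |

The second row has the same dependence on $\kappa$, $L_H$ and $\tau$ as the bound of Bou-Rabee (2026) for HMC with tuned random trajectory lengths.

### 4.3 A Target That Stops NUTS Early

Oberdörster (2025) used concentration of the U-turn statistic to show that some two-scale Gaussians produce short trajectories at certain step sizes. We use his method with a third scale, so that a single target has this effect at all small step sizes.

**Theorem 2.** *There are universal constants $c,C,\epsilon_0>0$ with the following property. For every $D\ge1$ and $\tau\ge1$ there is a Gaussian target satisfying C.1 and C.2, with $\beta=49/16$, such that for all $\epsilon\le\epsilon_0$, all $J$, and all four samplers,*
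$$\operatorname{gap}(P)\le C\min\{(2^J\epsilon/\tau)^2,\ \kappa^{-1}+e^{-cD}\}.$$

*Proof.* Let $U=\sum_j\omega_j^2\theta_j^2/2$, where $j$ now indexes coordinates, and put $n=\lfloor(D-1)/3\rfloor$. Take $\omega_D=1/\tau$. Let $n$ of the other frequencies equal $7/4$, and let the remaining ones, of which there are at least $2n$, equal $1$.

The function $h(t)=\sin t+\frac27\sin(7t/4)$ is negative on $[\pi,2\pi]$. On $[8\pi/7,12\pi/7]$ this holds because $\sin t\le-\sin(\pi/7)<-2/7$. On the rest of the interval, the second term is negative and the first is nonpositive. By compactness, $h\le-c$ on $[\pi,2\pi]$.

Choose $k$ with $t=2^k\epsilon\in[\pi,2\pi)$, and suppose first that $k\le J$. Start from $\mu$, condition on the directions, and let $Y=(\theta^+-\theta^-)\cdot r^-$ for the block $B_k$.

In the standard normal variables $(\omega_j\theta_j,r_j)$, one leapfrog step is within $C\epsilon^2$ of a rotation through $\omega_j\epsilon$. For $|i|\epsilon\le2\pi$, its $i$th power is therefore within $C\epsilon$ of the exact flow. Since $\theta^+-\theta^-=\epsilon\sum p_i$, the statistic $Y$ is a sum of $D$ independent quadratic forms. Each involves two standard normals and has universally bounded coefficients.

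For $j<D$, the $j$th form has mean $\sin(\omega_jt)/\omega_j+O(\epsilon)$. Because $\sin t\le0$,
$$\mathbb EY\le2n\,h(t)+C+C\epsilon D\le C-cD$$
when $\epsilon_0$ is small. Bernstein's inequality for independent sub-exponential variables gives $\Pr(Y\ge0)\le Ce^{-cD}$. If $Y<0$, then $\mathcal O\subseteq B_k$. Thus $\epsilon|\mathcal O|\le2\pi$ except with probability $Ce^{-cD}$. When $k>J$, this bound on $|\mathcal O|$ always holds.

Take $f=\sin(\theta_D/\tau)$, which has mean zero and variance $(1-e^{-2})/2$. Each coordinate conserves its own $\hat H$. So the last coordinate of every $p_i$ is at most $C(|r_D|+|\theta_D|/\tau)$ in absolute value, where $(\theta,r)$ is the initial state. It follows that $\mathbb E(f(\theta')-f(\theta))^2$ is at most $C(2^J\epsilon/\tau)^2$, and also at most $C\tau^{-2}+Ce^{-cD}$. Dividing by $2\|f\|^2$ bounds the gap. ∎

Let $\tau\to\infty$ in Theorem 2 and compare with Theorem 1. The infimum of $\operatorname{gap}(P)$ over all targets and settings satisfying C.1–C.4 and $2^J\epsilon\ge\tau$ lies between $e^{-C_1D}$ and $Ce^{-cD}$.

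## 5 Discussion

We have strengthened the invariance theorem for NUTS to a spectral gap that, in each dimension, is uniform over all smooth log-concave targets. Once the simulation is accurate and the depth limit is adequate, no amount of correlation or poor scaling can push the gap below $e^{-C_1D}$. The proof uses the U-turn criterion only through the fact that it does not fire when all momenta lie in a narrow cone.

The result has limits. Our constant $C_1$ is very large, and the bound is informative when $\log\kappa$ is large compared with $D$. For well-conditioned problems in high dimension, the bounds of Bou-Rabee and Oberdörster (2024) and Balasubramanian (2026) are better where they apply, and they allow larger step sizes. Samplers whose time scale is set from knowledge of the target can achieve acceleration with polynomial dependence on $D$ (Bou-Rabee, 2026; Oberdörster, 2026). Theorem 2 shows that the gap of NUTS admits no lower bound that is both independent of $\kappa$ and inverse polynomial in $D$.

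Although the gap bound holds for every sufficiently large depth limit, our gradient counts take $2^J\epsilon$ to be of order $\tau$. We have not bounded the cost of an iteration under a much larger limit. Except for Gaussians, our step sizes also shrink as the target widens. Bou-Rabee (2026) shows that the step size is a real obstacle to square-root acceleration of randomized HMC when the Hessian is irregular. The weakest step size condition under which Theorem 1 holds is left open here.

## Appendix A. Energy Error for Smooth Targets

We prove that (19) implies C.3 and C.4. The first is immediate when $c(k,B,D)$ is small. For the second, rescale so that $\beta=1$ and $\tau=\sqrt\kappa$, and put $R_0=\sqrt{C_0D}$. Consider a segment as in C.4, with $\epsilon\le1$. If $n\epsilon\le4$, then (2) bounds its error by $2\epsilon R_0^2$, which is small enough.

Suppose that $n\epsilon>4$, and let $\ell=\lceil1/\epsilon\rceil$. Every index $i$ lies in a window $[a,a+\ell+1]\subseteq[0,n]$. Since
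$$\epsilon\sum_{j=a+1}^{a+\ell}g_j=p_a-p_{a+\ell},$$
the mean of these gradients has norm at most $2R_0$. Each of them differs from $g_i$ by at most $(\ell+1)\epsilon R_0\le3R_0$. So $|g_i|\le5R_0$ and $|r_i|\le5R_0$ throughout the segment.

We use the modified Hamiltonian of the leapfrog method (Hairer et al., 2006, Chapters III and IX). There are functions $H_j$, each a universal linear combination of $j$-fold Poisson brackets of $U$ and $|r|^2/2$, such that $\tilde H=H+\sum_{j=1}^{k-1}\epsilon^jH_j$ satisfies
$$\tilde H(\Phi z)-\tilde H(z)=O(\epsilon^{k+1})\qquad(\epsilon\to0)$$
for each $z$. In particular, $H_j$ is a polynomial in $r$ and the derivatives of $U$ of orders $1$ through $j$.

The $(k+1)$st derivative in $\epsilon$ of the left side is a polynomial in $\epsilon$, $r$, and derivatives of $U$ of orders $1$ through $2k$. These derivatives are evaluated at $\theta$ and at $\theta+\epsilon r-\epsilon^2\nabla U(\theta)/2$. If $|r|$ and $|\nabla U(\theta)|$ are at most $5R_0$, this polynomial is bounded by a constant $C(k,B,D)$ for all $0\le\epsilon\le1$.

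By Taylor's theorem, each step of the segment changes $\tilde H$ by at most $C(k,B,D)\epsilon^{k+1}$. Also $|\tilde H-\hat H|\le C(k,B,D)\epsilon$ on the segment. Hence
$$|\hat H_n-\hat H_0|\le C(k,B,D)\big(\sqrt\kappa\,\epsilon^k+\epsilon\big),$$
which gives C.4 under (19). ∎
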